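\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\1{\boldsymbol{1}}
\def\0{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Tipping Points of Innovation Adoption on Multilayer Networks: A Cubic Gain Criterion for Undirected Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how weak the feedback from adoption to opinions can be and still create a tipping point in the multilayer adoption-opinion model of Alutto et al. For an undirected physical layer, the relevant quantity is a cubic gain: the $\ell^3$ numerical radius of the Friedkin--Johnsen response matrix. If this gain is below a constant that depends only on bounds for the rates and baseline opinions, adoption dies out from every initial state exactly when the reproduction number is at most one. For nearly identical communities and weak feedback, we find the asymptotically exact critical gain. Below it there is no tipping point. Above it, two stable equilibria coexist for suitable contact weights and adoption rates. In the same regime, with $n$ communities and symmetric contacts, the weakest feedback that can create a tipping point is asymptotic to an explicit constant times $n^{-1/3}$, and a single influencer attains this bound. With directed contacts, arbitrarily weak feedback can suffice on three communities.
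\end{abstract}

\section{Introduction}
Many innovations need a critical mass: a small launch fails, while a larger one becomes self-sustaining \cite{Rogers}. Such a tipping point matters for policy, because it allows a temporary intervention to have a permanent effect.

A natural setting for this phenomenon is the model of Alutto, Xu, Dabbene, Ishii and Ravazzi \cite{source,cdc}, which builds on \cite{XuIshii}. Adoption spreads on a physical layer, opinions follow Friedkin--Johnsen dynamics \cite{FJ} on a social layer, and observed adoption improves opinions. In \cite{source}, local stability of the adoption-free equilibrium is decided by a reproduction number evaluated at the lowest long-run opinions, while global stability is obtained from the same number evaluated at the highest ones. A tipping point can only lie between these two thresholds, and that range is not analyzed there.

Positive feedback is known to produce bistability in contagion models. The direction of the bifurcation at threshold is given by a classical local coefficient \cite{CS}, and recent bifurcation analyses of network models include \cite{Kiss,AB}. Sufficient conditions for bistability under higher-order interactions appear in \cite{CVB} and, with opinions and on the synchronous set, in \cite{Samadi}. The works \cite{loc,ZC} relate the effect of a population-wide feedback to network localization. For competing technologies, \cite{MATE} obtains uniqueness and convergence when the largest opinion shift is small. To our knowledge, the following question has not been considered: \emph{how weak can the opinion feedback be and still create a tipping point, and which feature of the social layer decides this?}

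We show that, for undirected contacts, the deciding feature is an $\ell^3$ gain $\nu$ of the social layer (Section~\ref{sec:model}). First, when $\nu$ is below a constant determined by bounds on the rates and baseline opinions, the local threshold is also the global one (Section~\ref{sec:afe}). For nearly identical communities and weak feedback, we identify the best such constant $\nu_c$ asymptotically. These results cover all trajectories and do not require monotone dynamics. Second, in that regime, every social layer with gain above $\nu_c$ produces bistability for suitable contact weights and adoption rates (Section~\ref{sec:tip}). With symmetric contacts, the least feedback that can create a tipping point is then asymptotic to $3\nu_c(4n)^{-1/3}$, whereas directed contacts admit no positive bound. Third, for undirected contacts, one explicit bound on the gain excludes multiple adoption-diffused equilibria under all constant policies of \cite{source} that keep the dismissal rates positive (Section~\ref{sec:control}).

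\medskip
{\it Notation:} The vectors of ones and zeros are $\1$ and $\0$, and $\rho(\cdot)$ is the spectral radius. Products, quotients, powers, absolute values and inequalities of vectors are entrywise. The largest and smallest entries of $f$ are $f_{\max}$ and $f_{\min}$. Given a positive probability vector $\pi$, we set $\av{f}:=\sum_i\pi_if_i$ and $\|f\|_3:=\av{|f|^3}^{1/3}$, and use the same symbol for the induced matrix norm. For a sequence $f(t)$, we write $f^+(t):=f(t+1)$ and $\nabla f:=f^+-f$.

\section{Model Description}\label{sec:model}
\subsection{Coupled adoption-opinion model}
There are $n$ communities. The vectors $a$, $d$ and $s=\1-a-d$ collect their fractions of adopters, dissatisfied and susceptible individuals, and $x$ collects their opinions. With the exposure $y:=Wa$, the model of \cite{source} is
\begin{equation}\label{eq:model}
\begin{aligned}
a^+&=(\1-\delta)a+\beta xsy,\\
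d^+&=d-\gamma xd+\theta(\1-x)s+\delta a,\\
x^+&=(I-\Lambda-\Xi)x^0+\Lambda\tilde Wx+\Xi y.
\end{aligned}
\end{equation}
Here $W$ and $\tilde W$ are the physical and social interaction matrices, $\Lambda=\diag(\lambda)$ and $\Xi=\diag(\xi)$. In \cite{source}, the predisposition $x^0\in[0,1]^n$ is also the initial opinion. As in the linearization carried out there, we hold $x^0$ fixed as a parameter, and we allow any $x(0)\in[0,1]^n$. The following assumption from \cite{source} is in force throughout.

\begin{assumption}\label{ass}
The matrices $W,\tilde W$ are row-stochastic and $W$ is irreducible. The vectors $\beta,\gamma,\theta,\delta,\lambda$ are positive and $\xi\ge\0$. Moreover, $\beta+\theta<\1$, $\gamma+\theta<\1$, $\delta\le\1$ and $\lambda+\xi\le\1$. From each node, a path in the graph of $\tilde W$ leads to some $j$ with $(1-\lambda_j-\xi_j)x_j^0>0$.
\end{assumption}

By \cite[Props.~1, 2 and Cor.~1]{source}, the state space $\{a,d,s,x\in[0,1]^n\}$ is invariant, $\rho(\Lambda\tilde W)<1$, and
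\begin{equation}\label{eq:xbounds}
\0<x^*\le\liminf_{t\to\infty}x(t)\le\limsup_{t\to\infty}x(t)\le x^\diamond,
\end{equation}
where
\begin{gather*}
x^*:=(I-\Lambda\tilde W)^{-1}(I-\Lambda-\Xi)x^0,\\
Q:=(I-\Lambda\tilde W)^{-1}\Xi,\qquad x^\diamond:=x^*+Q\1\le\1 .
\end{gather*}
The \emph{feedback strength} $\kappa:=(Q\1)_{\max}$ is the largest opinion shift that full adoption would cause. It equals $\xi_1/(1-\lambda_1)$ when $\lambda$ and $\xi$ are constant.

We use the entrywise functions
\begin{align*}
\phi(x)&:=\gamma x+\theta(\1-x), & p(x)&:=\frac{\delta\phi(x)}{\beta\gamma x^2},\\
q(x)&:=\1+\frac{\delta}{\gamma x}, & e(x)&:=-\frac{p'(x)}{p(x)}=\frac{\phi(x)+\theta}{x\phi(x)},
\end{align*}
and a star denotes their value at $x^*$. The adoption-free equilibrium (AFE) has $a=\0$, $x=x^*$ and $s=s^*:=\gamma x^*/\phi^*$. An adoption-diffused equilibrium (ADE) is one with $a\ne\0$. Set
\[
b:=\beta x^*s^*=\delta/p^*,\qquad M:=I-\Delta+\diag(b)W,
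\]
with $\Delta=\diag(\delta)$. The reproduction number is $R:=\rho(M)$, denoted $\rho(M(x^*))$ in \cite{source}. If $R<1$, the AFE is locally asymptotically stable by linearization \cite[Prop.~4]{source}.

\begin{definition}
The model has a \emph{tipping point} if $R<1$ and some trajectory does not converge to the AFE. It is \emph{bistable} if $R<1$ and there is a locally asymptotically stable ADE.
\end{definition}

\subsection{The cubic gain}
The physical layer is \emph{undirected} if $\pi_iW_{ij}=\pi_jW_{ji}$ for a positive probability vector $\pi$. Equivalently, $W$ is a row-normalized symmetric matrix, and $\pi$ is proportional to the weighted degrees. If $W$ itself is symmetric, $\pi$ is uniform.

\begin{definition}
The \emph{cubic gain} of the social layer is
\[
\nu:=\max_{v\ge\0,\ v\neq\0}\frac{\av{v^2\,(Qv)}}{\av{v^3}} .
\]
\end{definition}

This is the numerical radius of $Q$ in $\ell^3(\pi)$. Part (i) below is a special case of \cite{MMP}, and we include its short proof.

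\begin{lemma}\label{lem:gain}
(i) $\nu\le\|Q\|_3\le3\cdot4^{-1/3}\nu\le2\nu$.

(ii) If $\pi^\top\tilde W=\pi^\top$ and $\lambda_{\max}<1$, then $\|Q\|_3\le\xi_{\max}/(1-\lambda_{\max})$.
\end{lemma}
\begin{proof}
(i) H\"older's inequality gives $\nu\le\|Q\|_3$. Since $Q$ is nonnegative, there are unit vectors $f,h\ge\0$ with $\av{h^2(Qf)}=\|Q\|_3$. The vector $v=\max(2^{1/3}h,f)$ satisfies $\av{v^3}\le3$ and $\av{v^2(Qv)}\ge4^{1/3}\|Q\|_3$.

(ii) By Jensen's inequality, a row-stochastic matrix that preserves $\pi$ has norm at most one. The claim follows from the Neumann series of $Q$.
\end{proof}

\section{Global Analysis of the Adoption-Free Equilibrium}\label{sec:afe}
In this section the physical layer is undirected. The idea is to sum a quadratic energy along a trajectory. Depletion of susceptibles and opinion feedback both enter this sum as cubic terms, and $\nu$ compares them.

Fix a trajectory and let $u:=x-x^*$, $\sigma:=s-s^*$ and
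\begin{equation}\label{eq:k}
k:=\frac{\beta xs}{b}-\1=\frac{\sigma}{s^*}+\frac{su}{x^*s^*}.
\end{equation}
Then \eqref{eq:model} becomes
\begin{align}
a^+&=Ma+bky,\qquad u^+=\Lambda\tilde Wu+\Xi y,\label{eq:au}\\
\sigma^+&=(\1-\phi^*)\sigma+\big(\gamma(\1-s)+\theta s\big)u-\gamma xa-\beta xsy.\label{eq:sigma}
\end{align}
For a sequence $f(t)\in\R^n$ and a horizon $T$, define
\[
[f]:=\Big(\sum_{t=0}^T|f(t)|^3\Big)^{1/3}\in\R^n,\qquad N(f):=\|[f]\|_3,
\]
and put $Y:=N(y)$. Sums over $t$ run from $0$ to $T$. H\"older's inequality reads $\sum_t\av{|fgh|}\le N(f)N(g)N(h)$. The constants in $O_T(\cdot)$ may depend on the model and the trajectory, but not on $T$.

\begin{lemma}\label{lem:energy}
The following hold.
\begin{itemize}
\item[(i)] If $|f^+|\le A|f|+|h|$ for a nonnegative matrix $A$ with $\rho(A)<1$, then $[f]\le(I-A)^{-1}[h]+O_T(1)$. In particular,
\begin{equation}\label{eq:uQ}
[u]\le Q[y]+O_T(1).
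\end{equation}
\item[(ii)] Let $R\le1$, $\zeta:=a^++Ma$ and $D:=\av{a^2/b}-\av{(Ma)^2/b}$. Then $D\ge0$ and
\begin{equation}\label{eq:energy}
0\le\sum_tD\le\sum_t\av{ky\zeta}+O_T(1).
\end{equation}
\item[(iii)] If $Y$ stays bounded as $T\to\infty$, the trajectory converges to the AFE.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Minkowski's inequality gives $[f]\le|f(0)|+A[f]+[h]$, and $(I-A)^{-1}$ is nonnegative. This is the usual static-gain bound for positive systems, cf.~\cite{Rantzer}.

(ii) The matrix $M$ is self-adjoint for the inner product with weights $\pi/b$. Its norm is therefore $R$, and $D\ge0$. By \eqref{eq:au}, $V:=\av{a^2/b}$ satisfies $\nabla V=-D+\av{ky\zeta}$. Summing over $t$ gives \eqref{eq:energy}.

(iii) Here $y\to\0$. Then $a\to\0$ by \eqref{eq:model}, $u\to\0$ by \eqref{eq:au}, and $\sigma\to\0$ by \eqref{eq:sigma}.
\end{proof}

\subsection{Heterogeneous communities}
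\begin{theorem}\label{thm:general}
For every $m\in(0,1)$ there is $\nu_0(m)>0$ with the following property. Suppose that the physical layer is undirected, that all entries of $\beta$, $\gamma$, $\delta$, $\1-\delta$, $\1-\beta-\theta$ and $x^*$ are at least $m$, and that $\nu\le\nu_0(m)$. Then every trajectory converges to the AFE if and only if $R\le1$.
\end{theorem}
\begin{proof}
Let $R\le1$. Constants $C$ depend only on $m$. Note that $\phi^*,s^*\ge m^2\1$ and $b\ge m^4\1$.

By \eqref{eq:xbounds}, after a shift of time we have $x\ge(m/2)\1$. Then $s^+\ge ms+(m^2/2)d$ and $d^+\ge ma$, so
\[
s(t+2)\ge\tfrac{m^3}{2}\big(s(t)+d(t)+a(t)\big)=\tfrac{m^3}{2}\1 .
\]
After a further shift, $\beta xs\ge c\1$ with $c:=m^5/4$.

Define $h(0)=\1$ and $h^+=(\1-\phi^*)h+|u|$. Induction in \eqref{eq:sigma} gives $\sigma\le h$ and $\sigma^+\le h^+-cy$. Hence, by \eqref{eq:k},
\[
k(t)\le C\big(h(t)+|u(t)|\big)-c\,y(t-1),\qquad t\ge1 .
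\]
We also have $m^4y\le\zeta\le2(a+y)$, and $y(t)\ge m\,y(t-1)$ because $a^+\ge ma$. Inserting these bounds in \eqref{eq:energy} yields
\[
cm^6Y^3\le C\big(N(h)+N(u)\big)\,Y\,\big(N(a)+Y\big)+O_T(1).
\]
Lemmas~\ref{lem:energy}(i) and \ref{lem:gain}(i) give $N(a)\le CY+O_T(1)$ and $N(h)+N(u)\le C\nu Y+O_T(1)$. Therefore
\[
cm^6Y^3\le C\nu Y^3+O_T(Y^2+1).
\]
With $\nu_0:=cm^6/(2C)$, the quantity $Y$ is bounded and Lemma~\ref{lem:energy}(iii) applies.

Now let $R>1$ and $a(0)>\0$, so that $a(t)>\0$ for all $t$. Choose $\eta\in(1/R,1)$. If the trajectory converged to the AFE, we would eventually have $a^+\ge\eta Ma$. Multiplying by a left Perron vector of $M$ shows that $a$ would be unbounded, a contradiction.
\end{proof}

\begin{remark}\label{rem:aligned}
Suppose that $\tilde W=W$ is undirected, or that $W$ is symmetric and $\tilde W$ is any doubly stochastic matrix. By Lemma~\ref{lem:gain}, the gain condition holds when $\lambda_{\max}<1$ and $\xi_{\max}/(1-\lambda_{\max})\le\nu_0(m)$. The admissible feedback is then independent of the size and topology of both layers.
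\end{remark}

\subsection{Nearly identical communities}
We now compute the critical gain. Fix \emph{reference values} $\bar\gamma,\bar\theta,\bar\delta,\bar x\in(0,1)$, and let $\bar\phi,\bar q,\bar e$ be the corresponding values of $\phi,q,e$. We require $\bar\gamma+\bar\theta<1$ and $\bar\delta\bar\phi/(\bar\gamma\bar x^2)<1-\bar\theta$. The latter says that the critical adoption rate is compatible with Assumption~\ref{ass}. Define
\begin{equation}\label{eq:nuc}
\nu_c:=\frac{\bar q}{\bar e}=\frac{(\bar\gamma\bar x+\bar\delta)\,\bar\phi}{\bar\gamma\,(\bar\phi+\bar\theta)} .
\end{equation}
For example, $\bar\gamma=\bar\theta=0.3$, $\bar\delta=0.1$ and $\bar x=0.5$ give $\nu_c=5/12$.

\begin{definition}
The model is \emph{$\eps$-uniform} if all $\gamma_i,\theta_i,\delta_i,x_i^*$ are within $\eps$ of the reference values, $\beta_{\max}\le(1+\eps)\beta_{\min}$, and $\kappa\le\eps$.
\end{definition}

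\begin{theorem}\label{thm:sharp}
There are $\eps_0,C_0>0$, depending only on the reference values, with the following property. Consider an $\eps$-uniform model with $0<\eps\le\eps_0$ and an undirected physical layer. If
\[
\nu\le\nu_c-C_0\,\eps^{1/3}
\]
and $R\le1$, then every trajectory converges to the AFE.
\end{theorem}
\begin{proof}
The constants $C,c>0$ and those in $O(\eps)$ depend only on the reference values. Suppose that a trajectory does not converge to the AFE. By Lemma~\ref{lem:energy}(iii), $Y\to\infty$ as $T\to\infty$, and this remains true after any shift of time.

\emph{Step 1: the trajectory is eventually small.}
The ratios $b_i/\delta_i$ agree up to a factor $1+O(\eps)$. Since $R\le1$, some row sum of $M$ is at most one. Hence all these ratios are at most $1+C\eps$.

By \eqref{eq:xbounds}, eventually $|u|\le2\eps\1$, and then \eqref{eq:sigma} gives $\sigma\le C\eps\1$ eventually. Since $\gamma xa^+\le\gamma xa+\beta xsy$, a second use of \eqref{eq:sigma} gives $\sigma^+\le C\eps\1-ca^+$. Thus, for large $t$,
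\begin{equation}\label{eq:rate}
\beta xs\le b\big((1+C\eps)\1-ca\big).
\end{equation}
If $(1+C\eps)b<\delta$ with this $C$, then $a_{\max}$ decays geometrically, contrary to $Y\to\infty$. Therefore $b=\delta+O(\eps)$.

It follows from \eqref{eq:rate} that
\[
a_i^+\le(1-\delta_i)a_i+\delta_i(1+C\eps-ca_i)\,a_{\max}.
\]
After decreasing $c$, the right side is increasing in $a_i$, so
\[
a^+_{\max}\le a_{\max}\max_i\big(1+\delta_i(C\eps-c\,a_{\max})\big).
\]
Thus $a_{\max}$ decreases geometrically while it exceeds $2C\eps/c$, and it never grows by more than a factor $1+C\eps$ in one step. Hence $a=O(\eps)$ eventually. By \eqref{eq:sigma} and \eqref{eq:k}, after a shift of time,
\begin{equation}\label{eq:small}
a,\ y,\ u,\ \sigma,\ k=O(\eps)\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 2: the trajectory is slow.}
We have $\|Q\|_3\le2\nu_c$. By Lemma~\ref{lem:energy}(i), each of $N(a)$, $N(u)$, $N(\sigma)$, $N(k)$ and $N(\zeta)$ is at most $CY$ for large $T$. Write $f\approx g$ if $N(f-g)\le C\eps^{1/3}Y$ for all large $T$.

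The matrix $M-(1-\delta_{\max})I$ is nonnegative, with spectral radius $R-1+\delta_{\max}\le\delta_{\max}$. Every eigenvalue $\mu$ of $M$ therefore lies in $[1-2\delta_{\max},1]$ and satisfies $(1-\mu)^2\le C(1-\mu^2)$. By the spectral theorem,
\[
\av{(Ma-a)^2}\le CD .
\]
Moreover, \eqref{eq:energy} gives $\sum_tD\le CY^3$ for large $T$. Since $Ma-a=O(\eps)$, we obtain $N(Ma-a)^3\le C\eps Y^3$, that is, $Ma\approx a$.

Now $Ma-a=by-\delta a$ and $b=\delta+O(\eps)$, so $a\approx y$. By \eqref{eq:au} and \eqref{eq:small}, $\nabla a\approx\0$ and $\zeta\approx2y$. Since $\|W\|_3\le1$, also $\nabla y\approx\0$. Finally, $(\nabla u)^+=\Lambda\tilde W\nabla u+\Xi\nabla y$, so Lemma~\ref{lem:energy}(i) gives $[\nabla u]\le Q[\nabla y]+O_T(1)$ and $\nabla u\approx\0$.

\emph{Step 3: the susceptibles follow their static response.}
By \eqref{eq:small}, the coefficients of $u$, $a$ and $y$ in \eqref{eq:sigma} are within $O(\eps)$ of $\bar\gamma\bar\theta/\bar\phi$, $-\bar\gamma\bar x$ and $-\bar\delta$. Define $\hat\sigma$ by
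\[
\bar\phi\,\hat\sigma:=(\bar\gamma\bar\theta/\bar\phi)\,u-(\bar\gamma\bar x+\bar\delta)\,y .
\]
Step 2 gives $\sigma^+\approx(1-\bar\phi)\sigma+\bar\phi\hat\sigma$ and $\nabla\hat\sigma\approx\0$. Hence $(\sigma-\hat\sigma)^+\approx(1-\bar\phi)(\sigma-\hat\sigma)$, and Lemma~\ref{lem:energy}(i) yields $\sigma\approx\hat\sigma$. Substituting in \eqref{eq:k},
\[
k\approx\frac{\bar\phi\,\hat\sigma}{\bar\gamma\bar x}+\frac{u}{\bar x}=\bar e\,u-\bar q\,y .
\]

\emph{Step 4: conclusion.}
H\"older's inequality in time at each node, \eqref{eq:uQ} and the definition of $\nu$ give
\[
\sum_t\av{y^2u}\le\av{[y]^2[u]}\le\nu Y^3+O_T(Y^2).
\]
This bound holds however slowly the opinions relax. Inserting $k\approx\bar eu-\bar qy$ and $\zeta\approx2y$ in \eqref{eq:energy}, we get
\[
0\le2\big(\bar e\nu-\bar q+C\eps^{1/3}\big)Y^3+O_T(Y^2+1).
\]
For $C_0>C/\bar e$ the leading coefficient is negative, which contradicts $Y\to\infty$.
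\end{proof}

\section{Networks with a Tipping Point}\label{sec:tip}
\subsection{A converse}
We now fix the social layer and construct two stable equilibria. The construction starts from any contact matrix $W_0$ and makes most contacts internal to the communities. Condition \eqref{eq:sign} below is the classical sign condition for a backward bifurcation \cite{CS}. The useful observation is that small changes of $\beta$ can make any positive vector $v$ the critical adoption profile, to leading order.

\begin{theorem}\label{thm:converse}
Fix all parameters except $W$ and $\beta$, and let $\beta^c:=\delta\phi^*/(\gamma(x^*)^2)$. Suppose that
\begin{equation}\label{eq:weak}
\beta^c+\theta<\1,\qquad e^*(Q\1)<q^* .
\end{equation}
Let $W_0$ be irreducible and row-stochastic. Suppose that $v,l>\0$ satisfy $l^\top\big(W_0-\diag((W_0v)/v)\big)=\0^\top$ and
\begin{equation}\label{eq:sign}
\sum_il_iv_i\big(e_i^*(Qv)_i-q_i^*v_i\big)>0 .
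\end{equation}
Then there is $r\in\R^n$ such that the model with
\begin{equation}\label{eq:design}
W=(1-\tau)I+\tau W_0,\qquad\beta=\beta^c(\1+\tau r)
\end{equation}
is bistable for all sufficiently small $\tau>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: a limit system.} For vectors $z>\0$, define
\begin{align*}
G(z)&:=\1-(W_0z)/z-e^*(Qz)+q^*z,\\
H_r(z)&:=z\big(r-G(z)\big)\\
&\phantom{:}=(W_0-I)z+z\big(r+e^*(Qz)-q^*z\big).
\end{align*}
The Jacobian of $H_r$ is Metzler and irreducible. Let $\omega(r)$ be the Perron eigenvalue of $W_0-I+\diag(r)$. The vector
\[
G(\eta v)=\1-(W_0v)/v-\eta\big(e^*(Qv)-q^*v\big)
\]
is affine in $\eta$. At $\eta=0$ it gives $\omega=0$, with right and left eigenvectors $v$ and $l$. By \eqref{eq:sign}, the derivative of $\omega$ in $\eta$ is negative there. Fix $\eta>0$ with $\omega(G(\eta v))<0$. By Sard's theorem, $G$ has a regular value $r>G(\eta v)$ with $\omega(r)<0$.

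We have $H_r(\eta v)>\0$, and \eqref{eq:weak} gives $H_r(K\1)<\0$ for large $K$. By the comparison principle for cooperative systems \cite[Ch.~3]{Smith}, the solution of $\dot z=H_r(z)$ starting at $\eta v$ is nondecreasing and stays below every $z'\ge\eta v$ with $H_r(z')\le\0$. It therefore converges to a zero $z^\dagger>\eta v$ of $H_r$.

The Jacobian $J$ of $H_r$ at $z^\dagger$ is nonsingular, because $r$ is a regular value of $G$. Let $w>\0$ be its Perron vector. If its Perron eigenvalue were positive, then for small $\eta'>0$ the point $z'=z^\dagger-\eta'w$ would satisfy $z'>\eta v$ and $H_r(z')<\0$. The solution could then not converge to $z^\dagger$. Hence $Jw<\0$. It follows that $\Delta Jw<\0$, so the Metzler matrix $\Delta J$ is Hurwitz.

\emph{Step 2: the AFE.} For small $\tau$, \eqref{eq:design} satisfies Assumption~\ref{ass}, and
\[
M-I=\tau\Delta\big(W_0-I+\diag(r)\big)+O(\tau^2).
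\]
The Perron vector $w_0$ associated with $\omega(r)<0$ thus satisfies $Mw_0<w_0$. Hence $R<1$.

\emph{Step 3: the ADE.} For given $a$, the last two equations of \eqref{eq:model} are at rest exactly when
\begin{equation}\label{eq:rest}
x=x^*+QWa,\qquad s=\gamma x\big(\1-q(x)a\big)/\phi(x).
\end{equation}
With these values, the increment $a^+-a$ equals
\begin{equation}\label{eq:E}
E(a):=\delta\Big(\frac{\1-q(x)a}{p(x)}\,(Wa)-a\Big).
\end{equation}
For $a=\tau z$ we have $\1/p(x)=\1+\tau r+\tau e^*(Qz)+O(\tau^2)$. Hence $\tau^{-2}E(\tau z)$ extends smoothly to $\tau=0$, where it equals $\Delta H_r(z)$. The implicit function theorem gives a zero $a^\dagger=\tau z^\dagger+O(\tau^2)$ of $E$, at which the Jacobian of $E$ is $\tau\Delta J+O(\tau^2)$. For small $\tau$, the vectors $a^\dagger$, $s$ and $d=(\delta a^\dagger+\theta(\1-x)s)/(\gamma x)$ are positive, so this is an ADE.

\emph{Step 4: stability.} Write the Jacobian of \eqref{eq:model} at this ADE as $I+P$, and split $P$ into blocks according to $a$ and $(d,x)$. Then $P_{11}$ and $P_{12}$ are $O(\tau)$. As $\tau\to0$, $I+P_{22}$ tends to a block triangular matrix with the Schur stable diagonal blocks $I-\diag(\phi^*)$ and $\Lambda\tilde W$. Thus $2n$ eigenvalues of $I+P$ have limits in the open unit disc.

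The Schur complement $P_{11}-P_{12}P_{22}^{-1}P_{21}$ is the Jacobian of $E$. Therefore, locally uniformly in $\mu\in\mathbb C$,
\[
\frac{\det(P-\tau\mu I)}{\tau^n\det(P_{22}-\tau\mu I)}\longrightarrow\det(\Delta J-\mu I).
\]
The other $n$ eigenvalues are then $1+\tau\mu_j+o(\tau)$, where the $\mu_j$ are the eigenvalues of $\Delta J$. They also lie in the open unit disc for small $\tau$.
\end{proof}

\begin{corollary}\label{cor:converse}
Let $W_0$ be irreducible, row-stochastic and undirected, with weights $\pi$.
\begin{itemize}
\item[(i)] If \eqref{eq:weak} holds and $\nu>q^*_{\max}/e^*_{\min}$, then some model of the form \eqref{eq:design} is bistable. Its physical layer is undirected with the same $\pi$.
\item[(ii)] If $\gamma,\theta,\delta,x^*$ equal the reference values and $\kappa<\nu_c<\nu$, then for every $\eps\ge\kappa$ some model of the form \eqref{eq:design} is bistable and $\eps$-uniform.
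\end{itemize}
\end{corollary}
\begin{proof}
For undirected $W_0$ we can take $l=\pi v$, and \eqref{eq:sign} becomes $\av{e^*v^2(Qv)}>\av{q^*v^3}$. This holds for any $v>\0$ close enough to a maximizer in the definition of $\nu$, which proves (i). In (ii), \eqref{eq:weak} follows from $\kappa<\nu_c$ and the choice of reference values, and $\beta_{\max}/\beta_{\min}\to1$ as $\tau\to0$.
\end{proof}

\begin{remark}
The stable ADE constructed here has low adoption. In the $\eps$-uniform regime this is unavoidable: by Step 1 of the proof of Theorem~\ref{thm:sharp}, long-run adoption is $O(\eps)$ whenever $R\le1$.
\end{remark}

\subsection{The cube-root law}
We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:cube}
Fix reference values, and let $\eps_n\to0$ with $n^{1/3}\eps_n\to\infty$. Let $\kappa_n$ be the infimum of $\kappa$ over all $\eps_n$-uniform models with $n$ communities and symmetric $W$ that have a tipping point. Then
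\[
\kappa_n=\big(1+o(1)\big)\frac{3\nu_c}{(4n)^{1/3}}\qquad\text{as }n\to\infty .
\]
The same formula holds if the infimum is restricted to bistable models in which every community listens only to community $1$.
\end{theorem}
\begin{proof}
Here $\pi$ is uniform. Let $v\ge\0$ have largest entry $1$, and let $S$ be the sum of the cubes of its other $n-1$ entries. Since $Qv\le\kappa\1$, H\"older's inequality gives
\[
\frac{\av{v^2(Qv)}}{\av{v^3}}\le\kappa\,\frac{1+n^{1/3}S^{2/3}}{1+S}\le\kappa\Big(1+\frac{(4n)^{1/3}}{3}\Big),
\]
because $S^{2/3}/(1+S)$ is largest at $S=2$. By Theorem~\ref{thm:sharp}, a tipping point requires $\nu>\nu_c-C_0\eps_n^{1/3}$. This proves the lower bound.

For the upper bound, take $\tilde W_{i1}=1$, $\lambda_i=1-1/n$, $\xi_i=\kappa/n$ and $x_i^0=\bar x/(1-\kappa)$ for all $i$, where
\[
\kappa=\frac{n+1}{n-1}\cdot\frac{3\nu_c}{(4(n-1))^{1/3}} .
\]
For large $n$ these values are admissible and $\kappa<\min(\eps_n,\nu_c)$. We have $x^*=\bar x\1$ and $Q=\frac{\kappa}{n}I+\kappa(1-\frac1n)\tilde W$, so the feedback strength is indeed $\kappa$. The vector $v=(1,\eta,\dots,\eta)^\top$ with $(n-1)\eta^3=2$ gives
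\[
\nu\ge\kappa\Big(1-\frac1n\Big)\frac{(4(n-1))^{1/3}}{3}>\nu_c .
\]
Corollary~\ref{cor:converse}(ii) now applies with any symmetric irreducible row-stochastic $W_0$.
\end{proof}

\begin{remark}
These examples show that $\nu_c$ cannot be replaced by a larger constant in Theorem~\ref{thm:sharp}. They also single out the exponent $3$. For this social layer, the $\ell^\alpha$ norm of $Q$ has order $\kappa n^{1/\alpha}$. At the critical scale $n^{-1/3}$, it tends to zero if $\alpha>3$ and to infinity if $\alpha<3$.
\end{remark}

\subsection{Directed contacts}
Theorems~\ref{thm:general} and \ref{thm:sharp} do not extend to doubly stochastic physical layers.

\begin{proposition}\label{prop:directed}
For all reference values and every $\eps>0$, there is a bistable $\eps$-uniform model with $n=3$ in which $W$ and $\tilde W$ are doubly stochastic and $\nu\le\eps$ for uniform $\pi$.
\end{proposition}
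\begin{proof}
Choose $0<\kappa<\min(\eps,\nu_c,1-\bar x)$. Let $\tilde W_{ij}=1/3$, $\lambda_i=1/2$, $\xi_i=\kappa/2$ and $x_i^0=\bar x/(1-\kappa)$, and give $\gamma,\theta,\delta$ the reference values. Then $x^*=\bar x\1$, \eqref{eq:weak} holds, $Q_{21}>0$, and $\nu\le\kappa$ by Lemma~\ref{lem:gain}.

Let $(W_0v)_i=v_{i+1}$, with indices modulo $3$. We can then take $l_i=1/v_{i+1}$. For $v=(1,\eta,\eta^3)^\top$, the sum in \eqref{eq:sign} is at least
\[
\bar e\,Q_{21}\eta^{-2}-\bar q\,(2\eta^{-1}+\eta^6),
\]
which is positive for small $\eta$. Theorem~\ref{thm:converse} gives the claim.
\end{proof}

\section{Consequences for Constant Control Policies}\label{sec:control}
The predictive controller of \cite{source} tracks the ADE of a constant policy, and so needs that ADE to be unique. The policies considered there raise $x^0$, raise $\beta$, or lower $\delta$. Define, for the uncontrolled model,
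\[
L_1:=\max_i\frac{2+\theta_i/\gamma_i}{x_i^*},\qquad L_2:=\max_i\,(p_i^*+q_i^*).
\]

\begin{proposition}\label{prop:unique}
Suppose that the physical layer is undirected and $L_1L_2\|Q\|_3<1$. Then there is no ADE if $R\le1$, and exactly one if $R>1$. The same holds, with the controlled value of $R$, under every constant policy that raises $x^0$ within $[0,1]^n$, raises $\beta$, or lowers $\delta$ to a positive vector.
\end{proposition}
\begin{proof}
Freeze $x\in[x^*,x^\diamond]$. By \eqref{eq:E}, the equilibrium equation for $a\ge\0$ is
\begin{equation}\label{eq:frozen}
a=y/g,\qquad y=Wa,\qquad g:=p(x)+q(x)y .
\end{equation}
In the variable $qa$, this is the equilibrium equation of the network SIS model. It has a nonzero solution if and only if $\rho(\diag(\1/p)W)>1$, and that solution is unique and positive \cite{LY}; see also \cite[Thm.~1]{GC}. Let $a(x)$ be this solution when it exists, and $\0$ otherwise. At $x=x^*$, the existence condition is equivalent to $R>1$.

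The map $a(\cdot)$ is continuous where it vanishes, since limits of solutions are solutions. Where it is positive, it is smooth by the implicit function theorem, because $\diag(p/g^2)Wa=(p/g)a<a$.

At a point of the second kind, let $v$ be the derivative of $a(\cdot)$ in a direction $u$. Put $w=Wv$, $f=v/a$ and $h=w/y$. Logarithmic differentiation of \eqref{eq:frozen} gives
\[
f=(\1-qa)h+\chi u,\qquad\chi:=-(p'+q'y)/g .
\]
Here $\0<qa<\1$, and $\0<\chi\le e(x)\le L_1\1$ because $-q'/q\le\1/x\le e(x)$. By convexity,
\[
|f|^3\le(\1-qa)|h|^3+|\chi u|^3/(qa)^2 .
\]
On the other hand, $h_i$ is the average of the $f_j$ with weights $W_{ij}a_j/y_i$. Jensen's inequality and $\pi_iW_{ij}=\pi_jW_{ji}$ give $\av{ay|h|^3}\le\av{ay|f|^3}$. Combining the two inequalities and using $y=ga$, we obtain
\[
\av{q|w|^3/g^2}\le\av{g|\chi u|^3/q^2}.
\]
The powers of $a$ have cancelled, which is special to the exponent $3$. Since $q\ge\1$ and $g\le L_2\1$, it follows that $\|w\|_3\le L_1L_2\|u\|_3$. Integrating along segments, $x\mapsto Wa(x)$ is Lipschitz with constant $L_1L_2$.

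Thus $x\mapsto x^*+QWa(x)$ is a contraction of $[x^*,x^\diamond]$. By \eqref{eq:rest}, the ADEs correspond to its fixed points with $a(x)\neq\0$. If $R\le1$, the only fixed point is $x^*$, and $a(x^*)=\0$. If $R>1$, then $a(x)>\0$ on the whole box, since $p$ is decreasing.

Finally, the listed policies leave $W$ and $Q$ unchanged and do not increase $L_1$ or $L_2$.
\end{proof}

\begin{remark}
When all $\delta_i$ are equal, the uniqueness condition of \cite[Thm.~2(ii)]{source} forces $\beta<\delta$, and hence $R<1$. Proposition~\ref{prop:unique} has no such restriction, and its condition becomes easier to meet as $\beta$ grows. It makes no claim about stability of the ADE.
\end{remark}

\section{Conclusion}
For undirected contacts, a cubic gain of the social layer determines, up to constants depending on the rates and baseline opinions, whether weak opinion feedback can create a tipping point. For nearly identical communities the critical gain is asymptotically \eqref{eq:nuc}. With symmetric contacts, evenly spread social influence then needs a feedback strength bounded away from zero, while a single influencer needs only order $n^{-1/3}$, and no social layer needs asymptotically less.

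Two questions are left open here: the exact critical gain for strongly heterogeneous communities, and whether a small cubic gain also makes the unique ADE globally attractive.

\end{document}
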